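# The Price of Confounding: Neural Causal Models of Almost Linear Size and Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural causal model (NCM) can represent any discrete structural causal model (SCM) with a given diagram (Xia et al., 2021). The known constructions, like the known sample bounds under unobserved confounding, grow exponentially with the largest confounded component. That component may contain all $n$ variables even when each variable has three neighbors. We show that this growth disappears once a small error is allowed. Every SCM on a diagram of bounded degree, with arbitrary confounders and mechanisms, is approximated on all three layers of the causal hierarchy by an NCM of size $n^{1+o(1)}$. The worst-case number of samples needed to learn its observational distribution to Hellinger error $\varepsilon\ge 1/n$ is
$$n^{1+\Theta(1/\log\log n)}/\varepsilon^2,$$
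and maximum likelihood over NCMs attains this rate. For an individual diagram, the rate is governed by how fast bidirected neighborhoods grow. With pairwise confounders and unrestricted degree, polynomially many samples suffice if and only if the degree is logarithmic. Finally, we give a finite-sample version of neural identification. Its intervals are valid for all interventional and counterfactual queries at once, and match any valid method up to an almost linear factor in sample size.

## 1 Introduction

Graphical models are useful because sparsity makes a high-dimensional distribution small. A Bayesian network on $n$ discrete variables of bounded in-degree has $O(n)$ parameters and can be learned from $\tilde O(n/\varepsilon^2)$ samples [7]. We ask whether this remains true in causal inference, where the diagram contains unobserved confounders about which nothing is assumed.

The question is central to the program of Xia, Lee, Bengio and Bareinboim [24], continued in [25]. They replace the unknown SCM by a collection of neural networks wired according to the diagram, fit it to data, and read causal effects off the fitted proxy. Their aim is a method that scales to many variables. Their guarantees, however, assume networks of unrestricted size, exact knowledge of the observational distribution, and perfect training.

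The obstacle is the *c-component*, a maximal set of variables connected by bidirected edges. Every confounder can be taken to be finite, but the known bounds on its number of states are exponential in the size of its c-component [16, 26]. For exact representation this is unavoidable. By a theorem of Evans [11], binary variables whose bidirected edges form a complete binary tree already give a model of dimension at least $2^{n/2}$.

Finite-sample results have accordingly assumed that c-components are small [1, 5, 6] or that the hidden variables have a fixed number of states [8]. Other guarantees concern a fixed diagram as the sample grows, including the consistency of neural bounds [18] and efficient inference in nested Markov models [22]. To our knowledge, no polynomial bound on size or sample complexity was known for sparse diagrams with large c-components and unrestricted confounders.

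We prove almost linear bounds. The reason they hold is that a confounder is seen from far away only through many successive shells of finite-valued variables. Each shell acts as a Hilbert–Schmidt operator, and a product of many such operators is very close to having low rank. So only a few features of the confounder's distribution matter, and a few states can reproduce them. Our contributions are the following.

1. [Sec. 2] We define an *effective component size* and show that it governs the size of an NCM that approximates all three layers (Thm. 1).
2. [Sec. 3] We show that the same quantity governs the minimax risk of learning (Thm. 2), which gives the almost linear rate (Corol. 1). For pairwise confounders, we characterize polynomial learnability with no bound on the degree (Thm. 3).
3. [Sec. 4] We prove finite-sample soundness and completeness of neural identification, allowing for training error (Thm. 4). We also show that the interventional distributions identified by Tian and Pearl [19] are learned at the almost linear rate under a local positivity condition (Corol. 2).

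These results concern size and samples. We do not claim that the optimization runs in polynomial time. All proofs are in Appendix A.

### 1.1 Preliminaries

The variables $\mathbf V=\{V_1,\dots,V_n\}$ each take $k\ge2$ values. A causal diagram $\mathcal G$ has bidirected edges and acyclic directed edges. Its *degree* $d$ is the largest number of variables that are parents or bidirected neighbors of one variable. The number of children is unrestricted. *Distance* is always measured along bidirected edges, and $B_i(r)$ is the set of variables within distance $r$ of $V_i$.

A *confounding pattern* $\mathcal C$ is a family of bidirected cliques that covers every variable and every bidirected edge. The pattern of [24] consists of the maximal cliques. The *pairwise* pattern, standard for semi-Markovian models, consists of the edges and the singletons. Our results hold for every pattern unless stated otherwise.

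**Definition 1 (SCMs and NCMs on a Diagram).** An SCM $\mathcal M\in\Omega(\mathcal G)$ consists of independent exogenous variables $U_C$, $C\in\mathcal C$, on arbitrary probability spaces, and measurable mechanisms
$$V_i\leftarrow f_i\big(\mathbf{Pa}_i,(U_C)_{C\ni V_i}\big).$$
A mechanism may ignore some of its arguments. The model is a *$\mathcal G$-constrained NCM* if each $U_C$ is uniform on $[0,1]$ and each $f_i$ is a feedforward network. We write $P^{\mathcal M}$ for the observational distribution. ■

We use total variation $\mathrm{TV}$ and the Hellinger distance, defined by $H^2(P,P')=1-\sum_{\mathbf v}\sqrt{P(\mathbf v)P'(\mathbf v)}$. They satisfy $H^2\le\mathrm{TV}\le\sqrt2\,H$. We write $\log$ for the base-2 logarithm.

**Definition 2 (Distances on the Hierarchy).** The *response function* $R_i$ is the random map $\mathbf{pa}_i\mapsto f_i(\mathbf{pa}_i,(U_C)_{C\ni V_i})$. Let $\Delta_3(\mathcal M,\mathcal M')$ be the total variation distance between the two laws of $\mathbf R=(R_1,\dots,R_n)$. Let $\Delta_2(\mathcal M,\mathcal M')$ be the largest total variation distance between the two laws of $\mathbf V$ under a common intervention $do(\mathbf x)$, possibly empty. A *query* $Q(\mathcal M)$ is the probability of an event determined by $\mathbf R$. ■

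Every observational, interventional or counterfactual event [3] is determined by $\mathbf R$. Hence $\Delta_2\le\Delta_3$, and $\Delta_3$ bounds the error in every query.

## 2 Compact Neural Causal Models

We first define the quantity that replaces the size of the c-component.

**Definition 3 (Effective Component Size).** For a precision $\lambda\ge1$ and a constant $c>0$, let
$$h_i(\lambda)=\max_{r\in\{1,2,\dots\}}\min\Big\{|B_i(r)|,\ \frac{\lambda}{r}\Big\},\qquad D_c(\lambda)=\sum_{i=1}^n2^{\,c\,h_i(\lambda)}.\qquad■$$

Three remarks help to read this definition.

1. **[Basic bounds]** We have $1\le h_i(\lambda)\le\lambda$. Also, $h_i$ is nondecreasing and $h_i(2\lambda)\le2h_i(\lambda)$.
2. **[Infinite precision]** $h_i(\lambda)$ never exceeds the size of the c-component of $V_i$, and equals it once $\lambda\ge n^2$.
3. **[Bounded degree]** Since $|B_i(r)|\le(d+1)^r$, each $r$ satisfies $|B_i(r)|\le\sqrt\lambda$ or $2r\log(d+1)>\log\lambda$. So $h_i(\lambda)=O_d(\lambda/\log\lambda)$ for $\lambda\ge2$, however large the c-components are.

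**Theorem 1 (Compact Expressiveness).** *There is $c=c(k,d)$ with the following property. Let $0<\varepsilon\le1/2$ and $\lambda=\log(n/\varepsilon)$. There is a finite family $\mathcal N(\varepsilon)$ of $\mathcal G$-constrained NCMs such that:*

*(a) every $\mathcal M^*\in\Omega(\mathcal G)$ has $\Delta_3(\mathcal M^*,\widehat M)\le\varepsilon$ for some $\widehat M\in\mathcal N(\varepsilon)$;*

*(b) each member consists of threshold networks with two hidden layers and at most $D_c(\lambda)$ nonzero weights in total;*

*(c) $\ln|\mathcal N(\varepsilon)|\le\lambda D_c(\lambda)$.*

*Conversely, let $k\ge3$ and $\varepsilon\le10^{-5}$. Any family $\mathcal P$ of distributions that approximates every $P^{\mathcal M}$, $\mathcal M\in\Omega(\mathcal G)$, within total variation $\varepsilon$ satisfies*
$$\ln|\mathcal P|\ge \frac{D_{1/16}(\lambda)}{136(d+1)}.\qquad■$$

In words, an NCM with $n\,(n/\varepsilon)^{o(1)}$ weights reproduces every counterfactual probability of the true model up to $\varepsilon$. No smoothness or dimension bound is placed on the confounders. By the converse, every other representation needs a comparable number of bits, apart from the constant in the exponent and the factor $\lambda$, even to describe the first layer.

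## 3 The Neural Learning Problem

Given $N$ independent samples from $P^*=P^{\mathcal M^*}$, the minimax risk is
$$\mathfrak R_N(\mathcal G)=\inf_{\widehat P}\ \sup_{\mathcal M^*\in\Omega(\mathcal G)}\mathbb E\,H^2(\widehat P,P^*),$$
where the infimum is over all estimators. The sample complexity $N^*(\mathcal G,\varepsilon)$ is the least $N$ with $\mathfrak R_N(\mathcal G)\le\varepsilon^2$.

We use the likelihood objective of [24]. Write $\mathcal N_N=\mathcal N(1/(2N^2))$. A member of $\mathcal N_N$ is *$\gamma$-trained* if its average negative log-likelihood is within $\gamma$ of the minimum over $\mathcal N_N$.

**Theorem 2 (Minimax Learnability).** *Let $\lambda=\log(2nN)$. There is $c=c(k,d)$ such that, with probability at least $1-1/N$, every $\gamma$-trained $\widehat M$ satisfies*
$$H^2(P^{\widehat M},P^*)\ \le\ \eta^2:=\frac{\lambda D_c(\lambda)}N+\gamma.\tag{1}$$
*In particular, $\mathfrak R_N(\mathcal G)\le2\lambda D_c(\lambda)/N$. Conversely, if $k\ge3$, every diagram satisfies*
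$$\mathfrak R_N(\mathcal G)\ \ge\ \frac1{768}\min\Big\{1,\ \frac{D_{1/16}(\lambda)}{17(d+1)N}\Big\}.\qquad■$$

**Corollary 1 (Almost Linear Sample Complexity).** *Fix $k\ge2$ and $d\ge3$. For large $n$ and $1/n\le\varepsilon\le1/30$, the maximum of $N^*(\mathcal G,\varepsilon)$ over diagrams with $n$ variables and degree at most $d$ is*
$$n^{1+\Theta(1/\log\log n)}/\varepsilon^2.\qquad■$$

In the worst case, then, confounding costs more than any power of $\log n$ and less than any power of $n$. The table evaluates Thm. 2 on some diagrams, for fixed $k\ge3$ and the same range of $\varepsilon$. In the last three rows there is a single c-component, so bounds based on its size are exponential in $n$.

| Bidirected part of $\mathcal G$ | $\varepsilon^2N^*(\mathcal G,\varepsilon)$ |
|---|---|
| Components of bounded size | $\Omega(n)$ and $O(n\log n)$ |
| Path | $n\,2^{\Theta(\sqrt{\log n})}$ |
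| Square grid | $n\,2^{\Theta((\log n)^{2/3})}$ |
| Complete binary tree | $n^{1+\Theta(1/\log\log n)}$ |

### 3.1 Diagrams of Unbounded Degree

The constant $c(k,d)$ grows quickly with the degree. For pairwise confounders, a different architecture gives a bound with an absolute exponent.

**Theorem 3 (Polynomial Learnability).** *There is an absolute constant $c_0$ such that the following holds for every $k$, every diagram with the pairwise pattern, and every $\varepsilon\le1/30$.*

*(a) A finite family of $\mathcal G$-constrained NCMs with softmax outputs approximates every SCM in $\Omega(\mathcal G)$ within $\varepsilon$ in $\Delta_2$. The size of each member and the logarithm of their number are at most $(nk^{d+1}/\varepsilon)^{c_0}$.*

*(b) The sample complexity satisfies*
$$\frac{\max\{n,k^d\}}{768\,\varepsilon^2}\ \le\ N^*(\mathcal G,\varepsilon)\ \le\ (nk^{d+1}/\varepsilon)^{c_0}.\qquad■$$

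For fixed $k$, a family of semi-Markovian diagrams is therefore learnable from polynomially many samples if and only if $d=O(\log n)$. This is the same condition as for Bayesian networks without hidden variables, with each bidirected neighbor counted as a parent.

## 4 The Neural Inference Problem

Algorithm 1 of [24] minimizes and maximizes a query over the NCMs that match $P^*$ exactly. The results above tell us how large the networks should be and how far the constraint should be relaxed.

> **Algorithm 1: Neural identification from finite samples.**
>
> **Input:** a diagram $\mathcal G$, $N$ samples, a training tolerance $\gamma$, and a query $Q$.
>
> 1. Find a $\gamma$-trained $\widehat M\in\mathcal N_N$, and take $\eta$ from Eq. 1.
> 2. Let $\mathcal V=\{\mathcal M\in\mathcal N_N: H(P^{\mathcal M},P^{\widehat M})\le2\eta\}$.
> 3. Return $\widehat I_Q=[\min_{\mathcal V}Q-N^{-2},\ \max_{\mathcal V}Q+N^{-2}]$.

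Identifiable effects can be very sensitive to the observational distribution [4, 17]. We therefore measure the algorithm against the difficulty of each query, in the manner of Donoho and Liu [10]. Let $I_Q(s)$ be the smallest closed interval containing
$$\{Q(\mathcal M):\ \mathcal M\in\Omega(\mathcal G),\ H(P^{\mathcal M},P^*)\le s\}.$$
The endpoints of $I_Q(0)$ are the sharp bounds on $Q$. They coincide when $Q$ is identifiable.

**Theorem 4 (Finite-Sample Soundness and Completeness).** *With probability at least $1-1/N$, simultaneously for all queries $Q$,*
$$I_Q(0)\ \subseteq\ \widehat I_Q\ \subseteq\ I_Q(3\eta)+[-N^{-2},N^{-2}].$$
*Moreover, consider any confidence interval for $Q$ that uses $N_0\le1/(1800\eta^2)$ samples and has coverage at least $0.9$ throughout $\Omega(\mathcal G)$. Under $P^*$, it is at least as long as $I_Q(3\eta)$ with probability at least $0.6$.* ■

In words, suppose the degree is bounded and $\gamma\le1/N$. Whatever precision a method designed for one query achieves with $N_0$ samples, Alg. 1 achieves with $(nN_0)^{1+o(1)}$ samples, up to the padding $N^{-2}$. It does so for all queries together, identifiable or not.

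For an important class of effects we obtain an explicit rate. Tian and Pearl [19] showed that $P(\mathbf V\setminus X\mid do(x))$ is identifiable exactly when no child of $X$ lies in the c-component of $X$. Call a variable *$\alpha$-noisy* if it has an independent private source of noise and, given its parents and all other noise, takes each value with probability at least $\alpha$.

**Corollary 2 (Stable Mutilation).** *Suppose $X$ has $s$ children, none in its c-component, and that $X$ and its children are $\alpha$-noisy in $\mathcal M^*$. Then every $\widehat M\in\Omega(\mathcal G)$ satisfies*
$$H^2\big(P^{\widehat M}(\cdot\mid do(x)),\,P^*(\cdot\mid do(x))\big)\le4(\alpha^{-1}+\alpha^{-s})\,H^2(P^{\widehat M},P^*).$$
*Hence, for fixed $k,d,s,\alpha$ and $\varepsilon\ge1/n$, mutilating the maximum likelihood NCM learns the whole interventional distribution to Hellinger error $\varepsilon$ from $n^{1+O(1/\log\log n)}/\varepsilon^2$ samples.* ■

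The closest earlier result is that of Bhattacharyya et al. [5]. They give an efficient algorithm for this task under a different positivity condition, with a sample bound that is exponential in the size of the c-components.

## 5 Conclusions

Sparse causal models with arbitrary confounders can have exponential dimension, yet they are almost as easy to describe and to learn statistically as fully observed ones. Their complexity is set by the growth of bidirected neighborhoods (Thms. 1–2), and NCMs of the corresponding size support valid inference on every layer (Thm. 4). It remains open to extend the rates to continuous observed variables and to find the conditions under which the optimization is efficient.

## A Proofs

### A.1 Proof of Theorem 1, Parts (a)–(c)

We replace one confounder at a time by a Carathéodory argument, following Rosset, Gisin and Wolfe [16]. The new step is the bound on how many integrals must be preserved. We use two classical results.

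**Fact 1 (Richter [15]).** Given $q$ integrable real functions on a probability space, there is a probability measure with at most $q+1$ atoms under which they have the same integrals. ■

**Fact 2 (Horn [13]).** For compact operators $T,T'$, with singular values listed in decreasing order, $\prod_{j\le q}\sigma_j(TT')\le\prod_{j\le q}\sigma_j(T)\sigma_j(T')$ for every $q$. ■

Each response function takes at most $K=k^{k^d}$ values.

**Lemma 1 (Compressing One Confounder).** *Let $\mathcal M\in\Omega(\mathcal G)$, $C\in\mathcal C$ and $0<\delta<1$. Let $r\ge1$ be an integer, and let $b$ be the number of variables within distance $r$ of $C$. The law of $U_C$ can be replaced by one with at most*
$$4K^b\,(K^b/\delta)^{2/r}$$
*atoms so that the model changes by at most $\delta$ in $\Delta_3$.* ■

*Proof.* **Shells.** For $1\le\ell\le r+1$, let $S_\ell$ be the set of variables at distance exactly $\ell-1$ from $C$, and let $B$ be the union of these sets. Put $W_0=U_C$. Let $W_\ell$ be the tuple of exogenous variables that feed $S_\ell$ and do not belong to $W_0,\dots,W_{\ell-1}$. An empty tuple is a constant. The $W_\ell$ are independent.

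The children of an exogenous variable form a clique. So for $1\le\ell\le r$, the tuple $W_\ell$ feeds only $S_\ell\cup S_{\ell+1}$, while $W_0$ feeds only $S_1$. It follows that $\mathbf R_{S_\ell}$ is a function of $(W_{\ell-1},W_\ell)$.

It also follows that the response functions outside $B$ are functions of $W_{r+1}$ and of exogenous variables independent of $(W_0,\dots,W_{r+1})$. So it suffices to preserve the law of $(\mathbf R_B,W_{r+1})$ within total variation $\delta$.

**Low rank.** Fix a value $\mathbf s=(s_1,\dots,s_{r+1})$ of $\mathbf R_B$. There are at most $K^b$ such values. Let $T_\ell:L^2(W_\ell)\to L^2(W_{\ell-1})$ be the integral operator with kernel $\mathbf 1\{\mathbf R_{S_\ell}(w_{\ell-1},w_\ell)=s_\ell\}$. The product $T_1\cdots T_{r+1}$ has kernel
$$A_{\mathbf s}(u,w)=P(\mathbf R_B=\mathbf s\mid W_0=u,\ W_{r+1}=w),$$
which is defined for every $(u,w)$ by integrating over $W_1,\dots,W_r$.

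The kernel of $T_\ell$ is bounded by 1, so $\sum_j\sigma_j(T_\ell)^2\le1$. The inequality of arithmetic and geometric means gives $\prod_{j\le q}\sigma_j(T_\ell)\le q^{-q/2}$. By Fact 2, for every $q$,
$$\sigma_q(T_1\cdots T_{r+1})\le q^{-(r+1)/2}.$$

Now set $q=\lceil(K^b/\delta)^{2/r}\rceil$. Let $\Pi_{\mathbf s}$ be the orthogonal projection of $L^2(W_{r+1})$ onto the first $q$ right singular vectors of the product, or onto all of them if there are fewer. Then
$$\mathbb E\,\|(I-\Pi_{\mathbf s})A_{\mathbf s}(W_0,\cdot)\|_2^2\ \le\ \sum_{j>q}j^{-(r+1)}\ \le\ q^{-r}\ \le\ (\delta/K^b)^2.$$
Therefore $e(u)=\sum_{\mathbf s}\|(I-\Pi_{\mathbf s})A_{\mathbf s}(u,\cdot)\|_2$ satisfies $\int e\,d\mu\le\delta$, where $\mu$ is the law of $U_C$.

**Quadrature.** Apply Fact 1 to $e$ and to the coordinates of $\Pi_{\mathbf s}A_{\mathbf s}(u,\cdot)$ for all $\mathbf s$. This gives a law $\nu$ with at most $K^bq+2\le4K^b(K^b/\delta)^{2/r}$ atoms. The projected parts have equal integrals under $\mu$ and $\nu$. Since $\|\cdot\|_1\le\|\cdot\|_2$ on a probability space,
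$$\sum_{\mathbf s}\Big\|\int A_{\mathbf s}(u,\cdot)\,d(\nu-\mu)(u)\Big\|_1\ \le\ \int e\,d\nu+\int e\,d\mu\ \le\ 2\delta.$$
The left side is twice the total variation distance between the two laws of $(\mathbf R_B,W_{r+1})$. □

*Proof of Thm. 1(a)–(c).* Write $h_i=h_i(\lambda)$. Each variable lies in at most $2^d$ cliques, so $|\mathcal C|\le2^dn$. Put $\delta=\varepsilon/(2^{d+1}n)$.

For $C\in\mathcal C$, choose $V_i\in C$ with the smallest $h_i$. Let $r\ge1$ be least with $|B_i(r)|\ge\lambda/r$. Then $\lambda/r\le h_i$. Also $|B_i(r-1)|\le h_i$, by minimality if $r>1$ and trivially if $r=1$. Hence
$$b\le|B_i(r+1)|\le(d+1)^2h_i.$$
The logarithm of the bound in Lemma 1 is then at most
$$2+3b\log K+2\lambda/r+2(d+1)\ \le\ c_1h_i,$$
where $c_1$ depends only on $k$ and $d$. Set $m_C=\lfloor2^{c_1h_i}\rfloor$. By the choice of $i$, we have $m_C\le2^{c_1h_j}$ for every $V_j\in C$.

Apply Lemma 1 to each $C$ in turn, each time to the current model. Then round the $m_C$ probabilities of each $U_C$ to multiples of $1/\lceil m_C/\delta\rceil$, at a further cost of at most $\delta$ for each $C$. The total error in $\Delta_3$ is at most $2|\mathcal C|\delta\le\varepsilon$.

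Each $f_j$ is now a table with at most $k^d2^{2^dc_1h_j}$ rows. Encode the states of $U_C$ as intervals of $[0,1]$. The first hidden layer applies thresholds to the inputs, and differences of these units indicate the intervals and the parent values. The second hidden layer has one conjunction for each row, and a linear output returns the table entry. This uses $O_{k,d}(1)$ weights for each row.

Let $\mathcal N(\varepsilon)$ consist of all such choices of tables and rounded probabilities. A table entry takes $\log k$ bits. A probability takes $O_{k,d}(\lambda)$ bits, because $h_i\le\lambda$. Since $h_j\ge1$, all constant factors can be absorbed into the exponent $c$. This proves (a)–(c). □

### A.2 Proofs of the Lower Bounds in Theorems 1 and 2

A *gadget* consists of a variable $Y$, further variables $\mathbf Z$ generated from exogenous inputs only, and a random element $u$ that $Y$ can compute from its inputs. For a function $\theta$ of $u$, write $T\theta=\mathbb E[\theta(u)\mid\mathbf Z]$. The gadget has *order* $m$ and *height* $\kappa$ if there are functions $\theta_1,\dots,\theta_m$ such that:

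- the $T\theta_j$ are orthonormal in $L^2(\mathbf Z)$;
- $(\sum_j\omega_j\theta_j)^2\le\kappa$ everywhere, for all $\omega\in\{\pm1\}^m$.

A single variable is a gadget of order 1 and height 1. Gadgets on disjoint sets of variables can be made independent, because each $U_C$ may have several independent coordinates. The next lemma applies the standard Assouad and Gilbert–Varshamov arguments [21].

**Lemma 2 (Hypercube).** *Suppose $\mathcal G$ contains disjoint gadgets of total order $p$, each of height at most $\kappa$.*

*(i) If $\kappa\le2\max\{N,p\}$, then $\mathfrak R_N(\mathcal G)\ge\min\{1,p/N\}/768$.*

*(ii) If $\varepsilon\le1/50$ and $200\varepsilon\kappa\le p$, then every family that approximates all $P^{\mathcal M}$ within total variation $\varepsilon$ has at least $e^{p/8}$ members.* ■

*Proof.* Let $a>0$ satisfy $a^2\kappa\le1/4$ and $a^2p\le1$. Given $\omega\in\{\pm1\}^p$, let the variable $Y$ of each gadget take the values $\pm1$ with conditional mean $\theta_\omega(u)=a\sum_j\omega_j\theta_j(u)$, using that gadget's signs. Make all variables outside the gadgets constant. Call the resulting distribution $P_\omega$.

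One gadget has law $\frac12P(\mathbf z)(1+y\,T\theta_\omega(\mathbf z))$, where $|T\theta_\omega|\le1/2$. For $t,t'\in[-\frac12,\frac12]$,
$$\tfrac16(t-t')^2\le(\sqrt{1+t}-\sqrt{1+t'})^2\le\tfrac12(t-t')^2.$$
By orthonormality, changing $j$ signs of one gadget therefore gives a squared Hellinger distance between $a^2j/3$ and $a^2j$.

The quantity $1-H^2$ is multiplicative over independent gadgets, and $1-e^{-t}\ge t/2$ on $[0,1]$. Writing $\rho$ for Hamming distance, we get
$$\tfrac16a^2\rho(\omega,\omega')\le H^2(P_\omega,P_{\omega'})\le a^2\rho(\omega,\omega').\tag{2}$$

(i) Take $a^2=1/(8\max\{N,p\})$. If $\rho(\omega,\omega')=1$, the laws of $N$ samples are within total variation $\sqrt{2Na^2}\le1/2$. So for uniformly random $\omega$, any estimate $\hat\omega$ errs in each coordinate with probability at least $1/4$.

Given $\widehat P$, let $P_{\hat\omega}$ be a member of the hypercube nearest to it in Hellinger distance. Then $H(P_{\hat\omega},P_\omega)\le2H(\widehat P,P_\omega)$. By Eq. 2, the average risk is at least $\frac14\cdot\frac{a^2}6\cdot\frac p4$, which is the stated bound.

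(ii) Take $a^2=50\varepsilon/p$. By Hoeffding's inequality, a Hamming ball of radius $p/4$ contains at most a fraction $e^{-p/8}$ of the cube. A greedy choice gives at least $e^{p/8}$ points at pairwise distance at least $p/4$. By Eq. 2, their distributions satisfy $\mathrm{TV}\ge H^2\ge50\varepsilon/24>2\varepsilon$. No distribution approximates two of them. □

**Lemma 3 (Tree Gadget).** *Take a rooted tree of bidirected edges of depth at most $r$, and a set $F$ of $t$ non-root vertices. If $k\ge3$, or if $F$ consists of leaves, the tree carries a gadget of order $2^t$ and height $2^{t(r+1)}$.* ■

*Proof.* For a non-root vertex $j$, let $F_j$ be the part of $F$ in the subtree of $j$, including $j$ itself. On the edge above $j$, place an independent uniform string $\xi_j\in\{0,1\}^{F_j}$.

Vertex $j$ checks that $\xi_j$ agrees with $\xi_l$ on $F_l$ for each of its tree-children $l$. If a check fails, it outputs $\bot$. Otherwise it outputs the bit $\xi_j(j)$ if $j\in F$, and $0$ if $j\notin F$. Three output values suffice. Leaves never output $\bot$, so two suffice when $F$ consists of leaves.

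Let $Y$ be the root, and let $u\in\{0,1\}^F$ be the concatenation of the strings on its edges. Given any value of $u$, all checks succeed with probability
$$\pi=2^{-\sum_{j\in F}(\mathrm{depth}(j)-1)}\ge2^{-t(r-1)}.$$
When they do, the outputs $\mathbf Z$ of the non-root vertices reveal $u$.

Put $m=2^t$. For each value $u_0$ there is thus an output $\mathbf z$ of probability $\pi/m$ with $T\theta(\mathbf z)=\theta(u_0)$. Hence $\|T\theta\|_2^2\ge(\pi/m)\|\theta\|_\infty^2$.

In particular $T$ is injective, so we can choose $\theta_1,\dots,\theta_m$ with orthonormal images. Then $\|\sum_j\omega_j\theta_j\|_\infty^2\le m^2/\pi\le2^{t(r+1)}$. □

**Lemma 4 (Packing).** *Let $k\ge3$ and $\lambda\ge1$. Every diagram contains disjoint gadgets of height at most $2^{\lambda/2}$ and total order*
$$p\ \ge\ \max\Big\{n,\ \frac{D_{1/16}(\lambda)}{17(d+1)}\Big\}.\qquad■$$

*Proof.* For integers $t\ge0$, let $J_t=\{i:h_i(\lambda)\ge8t\}$. We show that there are
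$$g_t\ge\frac{|J_t|}{(d+1)(t+1)}$$
disjoint gadgets of order $2^t$ and height at most $2^{\lambda/2}$. For $t=0$, take the $g_0=n$ single variables.

Let $t\ge1$ and $J_t\neq\emptyset$, and put $r=\lfloor\lambda/(8t)\rfloor\ge1$. Every $i\in J_t$ has $|B_i(r)|\ge8t$. So $i$ is the root of a tree with $t+1$ vertices and depth at most $r$. Choose a maximal disjoint subfamily of these trees. Every member of $J_t$ lies within distance $r$ of their union. Extending the chosen trees by simultaneous breadth-first search gives disjoint rooted trees that cover $J_t$, each with depth at most $2r$ and at least $t+1$ vertices.

From each of these, repeatedly remove a minimal full subtree with at least $t+1$ vertices. Each piece has at most $dt+1$ vertices, and at most $t$ vertices remain at the end. A tree that yields $q\ge1$ pieces therefore had at most $q(d+1)(t+1)$ vertices. This gives the required number of pieces.

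Prune each piece to $t+1$ vertices and apply Lemma 3 with $F$ the set of its non-root vertices. The height is at most $2^{t(2r+1)}\le2^{4tr}\le2^{\lambda/2}$.

Finally, let $p=\max_tg_t2^t\ge n$. Then
$$D_{1/16}(\lambda)\le\sum_{t\ge0}|J_t|\,2^{(t+1)/2}\le\sqrt2\,(d+1)\,p\sum_{t\ge0}(t+1)2^{-t/2}\le17(d+1)p.\qquad□$$

*Proof of the lower bounds.* For Thm. 1, Lemma 4 gives $\kappa\le\sqrt{n/\varepsilon}$. Then $200\varepsilon\kappa\le200\sqrt{\varepsilon n}\le n\le p$, so Lemma 2(ii) applies. For Thm. 2, Lemma 4 gives $\kappa\le\sqrt{2nN}\le2\max\{N,p\}$, so Lemma 2(i) applies. □

### A.3 Proofs of the Upper Bound in Theorem 2 and of Corollary 1

*Proof of Eq. 1.* We use the likelihood ratio argument of [23]. By Thm. 1, some $\mathcal M^\circ\in\mathcal N_N$ has a distribution $P^\circ$ within total variation $1/(2N^2)$ of $P^*$. By coupling, we may suppose that the samples $\mathbf v_1,\dots,\mathbf v_N$ come from $P^\circ$, except on an event of probability at most $1/(2N)$.

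For $\mathcal M\in\mathcal N_N$, let $L(\mathcal M)=\prod_t\sqrt{P^{\mathcal M}(\mathbf v_t)/P^\circ(\mathbf v_t)}$. Its mean is $(1-H^2(P^{\mathcal M},P^\circ))^N$. By Markov's inequality and a union bound, with probability at least $1-1/(2N)$, all $\mathcal M\in\mathcal N_N$ satisfy
$$L(\mathcal M)\le2N|\mathcal N_N|\,e^{-NH^2(P^{\mathcal M},P^\circ)}.$$
A $\gamma$-trained $\widehat M$ has $L(\widehat M)\ge e^{-N\gamma/2}$. Therefore
$$H^2(P^{\widehat M},P^*)\le2H^2(P^{\widehat M},P^\circ)+2H^2(P^\circ,P^*)\le\frac{2\ln(2N|\mathcal N_N|)}N+\gamma+\frac1{N^2}.$$

The precision of $\mathcal N_N$ is $\log(2nN^2)\le2\lambda$, and $h_i(2\lambda)\le2h_i(\lambda)$. So Thm. 1(c) gives Eq. 1 after enlarging $c$. The bound on the risk follows by taking $\gamma=0$ and using $H^2\le1$ on the failure event. □

*Proof of Corol. 1.* For $N\le n^4$, Remark 3 of Sec. 2 gives $\lambda D_c(\lambda)\le n^{1+O(1/\log\log n)}$. Since $\varepsilon\ge1/n$, the upper bound follows from Thm. 2.

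For the lower bound, let $r$ be largest with $2^r(r+1)\le\frac12\log n$. Then $t=2^r=\Theta(\log n/\log\log n)$. Let $\mathcal G$ consist of $\lfloor n/(2t)\rfloor$ bidirected complete binary trees of depth $r$, together with isolated variables. Its degree is at most 3.

Apply Lemma 3 to each tree with $F$ its set of leaves, which is allowed for every $k\ge2$. The gadgets have height at most $\sqrt n$ and total order
$$p=\lfloor n/(2t)\rfloor\,2^t=n^{1+\Omega(1/\log\log n)}.$$
Since $\varepsilon^2<1/768$, Lemma 2(i) gives $N^*\ge p/(768\varepsilon^2)$. □

### A.4 Proof of Theorem 3

The proof combines Newman's sampling of shared randomness [14] with the weak regularity argument of Frieze and Kannan [12], in the boosting form of [20].

**Fact 3 (Minimum Distance Estimation [9, Ch. 6]).** For a finite family $\mathcal P$ of distributions, there is an estimator $\widehat P\in\mathcal P$ such that, for every $P^*$,
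$$\mathbb E\,\mathrm{TV}(\widehat P,P^*)\le3\min_{P\in\mathcal P}\mathrm{TV}(P,P^*)+O\big(\sqrt{\ln(2|\mathcal P|)/N}\big).\qquad■$$

*Proof of (a).* Think of an intervened variable as still evaluating its mechanism and then discarding the output. Fix an intervention, a set $A$ of variables, and the exogenous inputs of all mechanisms outside $A$. Then the outputs $\mathbf z$ of the mechanisms in $A$ determine all of $\mathbf V$. By acyclicity, these outputs equal $\mathbf z$ exactly when each $f_j$ with $j\in A$ returns $z_j$ on the parent values determined by $\mathbf z$.

We make at most $n(d+1)$ changes to the model, each costing at most $\delta=\varepsilon/(n(d+1))$ in $\Delta_2$.

**Confounders.** Take an edge $e=\{i,j\}$, let $A=e$, and fix the value $w$ of all exogenous variables except $U_e$. Under any intervention, each output pair corresponds to one of the at most $k^{2d+2}$ events
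$$E=\{u_e:\ f_i(\mathbf{pa}_i,u_e,w)=z_i,\ f_j(\mathbf{pa}_j,u_e,w)=z_j\}.$$
Replacing the law $\mu$ of $U_e$ by $\nu$ therefore costs at most $\mathbb E_w\sum_E|\nu(E)-\mu(E)|$.

If $\nu$ is the empirical law of $m$ independent draws from $\mu$, this cost has expectation at most $k^{2d+2}/\sqrt m$. For $m=\lceil(k^{2d+2}/\delta)^2\rceil$, some draw costs at most $\delta$. Treating the edges in turn, we may take every $U_e$ to be uniform on $\{1,\dots,m\}$.

**Mechanisms.** Let $q(z\mid\mathbf{pa},u)$ be the law of the output of $f_i$ given its parents and its shared confounders $u=(u_e)_{e\ni i}$. Let $A$ consist of $V_i$ and its bidirected neighbors, and fix all exogenous variables that do not feed $V_i$.

Each neighbor depends on only one coordinate of $u$. So each of the at most $k^{d+1}$ output tuples has a probability of the form
$$\mathbb E_u\big[q(z_i\mid\mathbf{pa},u)\,\mathbf 1\{u\in\Gamma\}\big],$$
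where $\Gamma$ is a product set. It suffices to find $\tilde q$ that reproduces all such expressions within $\tau=\delta/k^{d+1}$.

Fix $\mathbf{pa}$ and start with $\tilde q$ uniform. Suppose some test $g(z,u)=\pm\mathbf 1\{z=z_0,\ u\in\Gamma\}$ has $\mathbb E_u\sum_zg\,(q-\tilde q)>\tau$. Multiply $\tilde q$ by $e^{\tau g}$ and renormalize for each $u$. By Hoeffding's lemma, the potential $\mathbb E_u\mathrm{KL}(q\,\|\,\tilde q)$ changes by
$$\mathbb E_u\Big[-\tau\sum_zgq+\ln\sum_z\tilde q\,e^{\tau g}\Big]\le-\tau\,\mathbb E_u\sum_zg\,(q-\tilde q)+\frac{\tau^2}2<-\frac{\tau^2}2.$$
The potential is nonnegative and starts at most $\ln k$. So the process stops after at most $2\ln k/\tau^2$ tests, and the final $\tilde q$ is the softmax of $\tau$ times their sum.

Each test is a conjunction of at most $d$ membership conditions on $\{1,\dots,m\}$, and is described by $dm+O(\log k)$ bits. Conjoining it with the parent value gives one hidden unit. The softmax is sampled using the private noise. Summing over the $n$ variables and the at most $k^d$ parent values, both the size and the description length are $(nk^{d+1}/\varepsilon)^{O(1)}$. □

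*Proof of (b).* For the upper bound, apply Fact 3 to the family from (a) at accuracy $\varepsilon^2/6$, and use $H^2\le\mathrm{TV}$.

For the lower bound, the single variables give gadgets of total order $n$. Alternatively, let $Y$ attain the degree $d$, and let $\mathbf Z$ consist of its parents and bidirected neighbors. Make these independent and uniform, with each bidirected neighbor copying the confounder it shares with $Y$. Then $Y$ sees $u=\mathbf Z$. The functions $\theta_j=k^{d/2}\mathbf 1\{u=j\}$ give a gadget of order $k^d$ and height $k^d$. Lemma 2(i) applies in both cases. □

### A.5 Proofs of Theorem 4 and Corollary 2

*Proof of Thm. 4.* Work on the event of Eq. 1. Let $\mathcal M\in\Omega(\mathcal G)$ have $P^{\mathcal M}=P^*$, and let $\mathcal M^\circ\in\mathcal N_N$ be its approximation from Thm. 1. Then $H(P^{\mathcal M^\circ},P^*)\le1/N\le\eta$, so $\mathcal M^\circ\in\mathcal V$. Also $|Q(\mathcal M)-Q(\mathcal M^\circ)|\le N^{-2}$ for every $Q$. This proves the first inclusion. The second holds because every member of $\mathcal V$ lies in $\Omega(\mathcal G)$ and is within Hellinger distance $3\eta$ of $P^*$.

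For the last claim, suppose $H(P^{\mathcal M},P^*)\le3\eta$. The two laws of $N_0$ samples are within total variation $\sqrt{18N_0\eta^2}\le0.1$. So under $P^*$, the confidence interval covers $Q(\mathcal M)$ with probability at least $0.8$. It covers any two such values with probability at least $0.6$. Letting these values approach the endpoints of $I_Q(3\eta)$ finishes the proof. □

*Proof of Corol. 2.* We use the cut-and-paste and Pythagorean arguments of [2]. Let $S$ be the c-component of $X$, and write $\mathbf v=(x',\mathbf w)$. In $\mathcal M^*$, define
$$\varphi(\mathbf v)=P\big(R_i(\mathbf{pa}_i)=v_i\ \text{for all } V_i\in S\big),\qquad\psi(\mathbf v)=P\big(R_i(\mathbf{pa}_i)=v_i\ \text{for all } V_i\notin S\big),$$
and let $\psi_x(x',\mathbf w)=\psi(x,\mathbf w)$. Define $\hat\varphi,\hat\psi,\hat\psi_x$ likewise in $\widehat M$.

No exogenous variable feeds both $S$ and its complement. So the product of $\varphi$ or $\hat\varphi$ with any of $\psi,\hat\psi,\psi_x,\hat\psi_x$ is the distribution of an SCM assembled from the two halves. In particular, $P^*=\varphi\psi$ and $P^{\widehat M}=\hat\varphi\hat\psi$. Since $X$ has no child in $S$, the $\mathbf w$-marginal of $\varphi\psi_x$ is $P^*(\mathbf w\mid do(x))$, and likewise for $\widehat M$.

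Let $\zeta=H(P^{\widehat M},P^*)$. Since $\psi+\hat\psi\ge2\sqrt{\psi\hat\psi}$,
$$H^2(\varphi\psi,\hat\varphi\psi)+H^2(\varphi\hat\psi,\hat\varphi\hat\psi)=2-\sum_{\mathbf v}\sqrt{\varphi\hat\varphi}\,(\psi+\hat\psi)\le2\zeta^2.$$
Thus $H^2(\varphi\psi,\hat\varphi\psi)\le2\zeta^2$. By symmetry, $H^2(\varphi\psi,\varphi\hat\psi)\le2\zeta^2$.

Integrating out the private noise of the children of $X$ gives $\psi_x\le\alpha^{-s}\psi$. Integrating out that of $X$ gives $\sum_{x'}\varphi(x',\mathbf w)\le\alpha^{-1}\varphi(x,\mathbf w)$. Writing $H^2(P,P')=\frac12\sum(\sqrt P-\sqrt{P'})^2$ and comparing terms, we obtain
$$H^2(\varphi\psi_x,\hat\varphi\psi_x)\le2\alpha^{-s}\zeta^2,\qquad H^2(\varphi\psi_x,\varphi\hat\psi_x)\le2\alpha^{-1}\zeta^2.$$

The Hellinger distance between two distributions depends only on their pointwise product. Hence, by the triangle inequality through $\varphi\psi_x$,
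$$H(\varphi\psi_x,\hat\varphi\hat\psi_x)=H(\hat\varphi\psi_x,\varphi\hat\psi_x)\le\sqrt2\,(\alpha^{-s/2}+\alpha^{-1/2})\,\zeta.$$
Marginalization does not increase $H$, so squaring gives the stated inequality. The sample bound follows from Eq. 1, as in the proof of Corol. 1. □

## B Frequently Asked Questions

**Q1. How can a model of exponential dimension be learned from almost linearly many samples?**

**Answer.** Dimension counts the directions in which the distribution can move, however slightly. Thm. 1 shows that at precision $\varepsilon$ the whole model is covered by $\exp(n\,(n/\varepsilon)^{o(1)})$ points. The remaining directions are too thin to matter until $\varepsilon$ is extremely small.

**Q2. Do the upper bounds apply to experimental or incomplete data?**

**Answer.** Yes. Suppose each record is a fixed randomized function of $\mathbf R$, such as a randomly chosen intervention together with some of its outcomes. The total variation distance between two laws of a record is then at most $\Delta_3$. The proofs of Eq. 1 and Thm. 4 apply unchanged, with $P^{\mathcal M}$ denoting the law of a record.

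**Q3. Must the diagram be known?**

**Answer.** It need not be known to learn $P^*$ at the rate of Corol. 1. There are at most $(n+1)^{2dn}$ diagrams of degree at most $d$. Maximizing the likelihood over all of them, each with the maximal-clique pattern, adds only $O(dn\log n)$ to $\ln|\mathcal N_N|$. The causal conclusions of Sec. 4 do rely on the diagram.
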